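# Sparse Identification Beyond the Dilution Limit: Optimal Trade-offs among Tests, Stages and Sample Usage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pooled assay is positive when the mean viral load of the pool reaches the limit of detection. The usual response is to cap pools at the largest size ρ at which one positive sample is always detected, which forces about n/ρ tests for n samples. We ask whether the assay really imposes this cost. With a second stage it does not, because positives found earlier can be added to later pools to bring them close to the detection limit. For k expected positives with unknown uniform loads, and ρ polynomially smaller than n/k but at least k, we prove that the optimal number of tests with r stages is $\Theta(k\log n+n/(\rho k^{\eta_r}))$, where
$$\eta_1,\eta_2,\eta_3,\eta_4,\eta_5,\ldots=0,\ \tfrac25,\ \tfrac{10}{19},\ \tfrac58,\ \tfrac{19}{28},\ \ldots$$
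The lower bounds cover all procedures and all pool sizes. We also determine the effect of a sample usage constraint up to logarithmic factors, and the leading constant for fully sequential testing.

**Index Terms:** Group testing, dilution effect, limit of detection, sample usage constraint, multi-stage screening.

## I. Introduction

When infections are rare and assays are scarce, testing mixtures of specimens can clear many people at once [2]. The saving is limited by dilution, since a positive specimen mixed with too many negative ones escapes detection. Li, Chai and Lai [1] model this directly. Samples are mixed in equal volumes, and a pool is positive when its mean load reaches the limit of detection (LOD). Their Logic Screening method (LoSc) deals with dilution by capping the pool size. It also limits the number of pools per sample, and it spends a follow-up stage on a list of 2k candidates.

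The cost of a cap is well understood. Gandikota et al. [3] showed that non-adaptive testing with pools of size at most ρ takes Θ(n/ρ) tests when ρ is polynomially smaller than n/k. Gebhard et al. [4, Thm. 6.2] showed that (1−o(1))n/ρ tests are needed even adaptively. Li et al. [5] studied decoding when dilution causes false negative pools.

Other work allows pools of any size. The closest is the density-based model of Gerbner et al. [6], in which all positives have the same known load. They proved that the worst-case adaptive cost is $n/\rho+k\log_2\rho$, up to a term depending only on k [6, Thm. 7]. Damaschke [7] and De Bonis et al. [8] studied threshold tests on mixtures of liquids with unknown concentrations. In threshold group testing [9], [10], the threshold applies to the number of positives and is not tied to the pool size. Adding known positives to a pool to lower its effective threshold is a familiar device in that model [9], and we borrow it.

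These results leave open whether n/ρ is the cost of the assay in [1] or only the cost of the cap, once a small failure probability is allowed. In this work we answer that question. We call a set of known positives a *spike*. A spike of g positives can support a pool of about gρ samples, but only if its total load is known to within the load of one positive. Each stage must therefore divide its tests between finding positives and measuring them.

We determine the best division for every fixed number of stages. Two stages save a factor $k^{2/5}$, three save $k^{10/19}$, and sequential testing saves a factor of order $k/\log k$, until the counting bound takes over. The main technical step is the converse, which bounds how precisely any procedure can know the loads of the positives it has just found.

Section II states the problem. Section III gives the method and its guarantees, Section IV compares the resulting costs, and Section V concludes. The proofs are in the appendices.

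## II. Problem Statement

Each of n samples is positive independently with probability $p=k/n$, and S is the set of positives. Negative samples have load $x_i=0$. Positive samples have independent loads, uniform on $[\rho,b]$, where $b=B\rho$ and B>1 is fixed. Loads are measured in units of the LOD. Write $x(Q)=\sum_{i\in Q}x_i$. A pool $Q\subseteq[n]$ has the noise-free outcome
$$\tilde y(Q)=\mathbb I\{x(Q)\ge |Q|\}.\tag{1}$$
This is the measurement model of [1], whose experiments use uniform loads with ρ=100 and $B=10^4$. Here k is the expected number of positives rather than the exact number.

We take
$$k=n^\theta,\qquad \rho=n^\beta,\qquad 0<\theta\le\beta<1-\theta,$$
and put $w=p\rho$ and $\mu=(\rho+b)/2$. Thus w, the expected number of positives among ρ samples, is a negative power of n. The assumption β≥θ is used only to round pool sizes to integers in our algorithm.

An *r-stage procedure* chooses the pools of each stage from the outcomes of earlier stages, and may be randomized. Fix $\epsilon\in(0,1)$. Let $m_r(P_c)$ be the least test budget with which such a procedure outputs S with probability at least 1−ε, while placing each sample in at most $P_c$ pools. Both limits must hold on every run. Write $m_r=m_r(\infty)$, and let $m_{\rm seq}$ be the optimum with no limit on stages or usage. Implied constants may depend on the fixed parameters but not on n, and n is always taken large.

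## III. Spiked Screening Method: Reusing Positive Samples

### A. Pooling Design

We set aside a few untested samples as *blanks*. They will all be negative with high enough probability, so no external diluent is needed. To *test a set at size ν* means to fill it with blanks to size ν. By (1), this compares its total load with ν.

*a) Spiked pools.* A *spike of order g* is a set T of g known positives together with an estimate $\hat X$ satisfying $|\hat X-x(T)|\le\rho/4$. The empty set with $\hat X=0$ is a spike of order 0. Put
$$\nu_0=\lfloor \hat X+\rho/2\rfloor,\qquad h=\lfloor (g+1)\rho/4\rfloor .$$
Then $x(T)<\nu_0\le x(T)+\rho$ and $\nu_0\ge g+h$. Hence, for any group U of at most h other samples, $T\cup U$ tests positive at size $\nu_0$ exactly when U contains a positive.

*b) Bracketing.* Suppose that the total load of a set lies in an interval J. Test the set at every size in an arithmetic progression of integer step a that spans J. This takes $O(1+|J|/a)$ tests in one stage and locates the load in a cell of length a. We use the midpoint of that cell as the estimate.

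### B. Decoding Algorithm

To *screen* a block W, draw Δ independent uniformly random partitions of W into $\lceil |W|/h\rceil$ groups of size at most h. Test each group with the current spike. Declare positive every sample that lies in no negative pool. This is the elimination rule of COMP [11] and LoSc.

There are two ways to pass from a spike of order g to one of order g′. Both use a fresh block W consisting of $\lceil 8g'/(ph)\rceil$ fixed groups of size h.

*a) Slow step (two stages).* Screen W and choose a set T′ of g′ positives. In the next stage, bracket $x(T')$ on $[g'\rho,g'b]$ with step $\lfloor\rho/2\rfloor$.

*b) Fast step (one stage).* Given a confidence parameter L≥1, do the following in parallel.

- Screen W.
- For each fixed group U, bracket $x(T\cup U)$ on $[\nu_0,\nu_0+b]$ with step $a=\lfloor c_0\rho/\sqrt{g'L}\rfloor$, where $c_0=\min\{1,B-1\}/16$. Call the estimate $\hat Y_U$.
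- Bracket $x(T)$ on $[\hat X-\rho/4,\hat X+\rho/4]$ with step $\lfloor\rho/(8g')\rfloor$. Call the estimate $\tilde X$. If g=0, simply put $\tilde X=0$.

Now take the first g′ fixed groups that contain exactly one positive. These positives form T′, and the new estimate is the sum of $\hat Y_U-\tilde X$ over those groups.

Define
$$\alpha_1=0,\qquad \alpha_r=\begin{cases}r/2-1/3,& r\text{ even},\\ r/2-7/18,& r\ge3\text{ odd},\end{cases}\qquad \eta_r=\frac{\alpha_r}{1+\alpha_r}.$$
Direct substitution gives
$$\alpha_2=\tfrac23,\qquad \alpha_{s+1}=\max\{1+\alpha_{s-1},\ \tfrac23(1+\alpha_s)\}\quad(s\ge2).\tag{2}$$

**Algorithm 1** (r≥2 stages, target gain G). Put $v=G^{1/\alpha_r}$ and $g_s=\lfloor v^{\alpha_s}\rfloor$ for s≥2.

1. Reserve $\lceil(G+3)b\rceil$ blanks and start with the empty spike.
2. In stage 1, make a fast step to order $g_2$.
3. If r is odd, make a fast step to order $g_3$ in stage 2.
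4. While the order is $g_s$ with s<r, make a slow step to order $g_{s+2}$ in stages s and s+1.
5. In stage r, screen all remaining samples.
6. Output every sample declared positive. Abort if any step cannot be carried out.

The following calculation motivates the schedule. With v/w tests, a spike of order g screens a block holding about vg positives. A slow step turns them into a spike of order about vg. A fast step spends j tests per group, so it finds only vg/j positives, each measured to within about ρ/j. The independent errors add up to about $\rho\sqrt{vg/j}/j$. Keeping this below ρ requires $j\approx(vg)^{1/3}$, which leaves a spike of order $(vg)^{2/3}$. These are the two terms in (2).

### C. Performance Guarantees

**Theorem 1 (Fixed Number of Stages).** For every fixed r≥1,
$$m_r=\Theta\!\left(k\log n+\frac{n}{\rho\,k^{\eta_r}}\right).$$

The proof is in Appendix A.

*Optimal pool size.* For r≥2, the bound is attained with last-stage pools of size $\Theta(\min\{\rho k^{\eta_r},n/k\})$. This exceeds the usual cap by a power of n.

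**Theorem 2 (Sample-Constrained Screening).** Fix r≥1 and let $P_c=n^\chi$ with χ>θ. Put
$$M=\frac{n}{\rho\,\min\{\max(1,wP_c)^{\alpha_r},\ k^{\eta_r}\}}.$$
Then
$$\Omega(M+k\log n)\le m_r(P_c)\le (M+k)(\log n)^{O(1)}.$$

The proof is in Appendix B.

**Theorem 3 (Sequential Screening).** If β≠1−2θ, then
$$m_{\rm seq}=(1+o(1))\max\left\{k\log_2\frac nk,\ \frac{n\ln k}{k\mu}\right\}.$$

The proof is in Appendix C.

**Remark 1.** All the lower bounds are proved for an easier task: outputting a list of at most 2k samples that contains S, with any fixed positive probability. Top-2k over-selection therefore cannot improve them.

## IV. Results

The comparisons in this section follow from the theorems. We report no simulations.

### A. Impact of the Number of Stages

Table I gives the optimal costs. In its example, designs with pools capped at ρ need order $n^{3/4}$ tests however many stages they use.

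**Table I. Optimal saving over n/ρ, until the counting bound is reached**

| Stages | $\alpha_r$ | Saving | Tests when $k=\rho=n^{1/4}$ |
|---|---|---|---|
| 1 | 0 | 1 | $n^{3/4}$ |
| 2 | 2/3 | $k^{2/5}$ | $n^{13/20}$ |
| 3 | 10/9 | $k^{10/19}$ | $n^{47/76}$ |
| 4 | 5/3 | $k^{5/8}$ | $n^{19/32}$ |
| 5 | 19/9 | $k^{19/28}$ | $n^{65/112}$ |
| unlimited | – | $k/\log k$ | $n^{1/2}\log n$ |

### B. Interaction of the Two Constraints

Suppose β<1−2θ. If $P_c\le n/(k\rho)$, then Theorem 2 and monotonicity in $P_c$ show that Ω(n/ρ) tests are needed for every fixed r. In this range a pool-size cap, as used in [1], loses only a constant factor once $P_c$ exceeds a suitable constant.

Above n/(kρ), the cost falls as $P_c^{-\alpha_r}$, up to logarithmic factors, until it reaches the value in Theorem 1. With two or more stages, the n/ρ barrier therefore comes from dilution and limited sample usage together.

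## V. Conclusion

We determined the order of the number of tests that the LOD assay requires with any fixed number of stages. The exponents are set by the cost of measuring unknown loads with binary outcomes.

The upper bounds rely on the sharp, noise-free threshold in (1), and they reuse some samples many times. They describe the limits of the model and are not a laboratory protocol. Noisy thresholds and the range ρ<k remain open.

## Appendix A: Proof of Theorem 1

Write α=α_r and η=η_r, so that η/α=1−η for r≥2. Besides the Chernoff and Hoeffding bounds, we use two published results.

- *Harris's inequality* [13]. Under a product measure on subsets, conditioning on a decreasing event cannot raise the probability of an increasing event.
- *Ball's cube slicing theorem* [14]. A sum of independent uniform variables on intervals of lengths $a_i$ has density at most $\sqrt2/(\sum a_i^2)^{1/2}$.

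### Upper bound

**Lemma 1.** Fix r≥2 and ζ>0. Run Algorithm 1 on n′≤n samples, and put κ=pn′. Suppose that
$$n^\zeta\le G\le\min\{3\kappa^\eta,\,1/(2w)\},\qquad 1\le L\le2\ln n,\qquad \Delta=\left\lceil\frac{3\ln n}{\ln(1/(wG))}\right\rceil .$$
Then the algorithm uses $O((\Delta+\sqrt L)\,n'/(\rho G))$ tests and fails with probability $O(e^{-L}+wG+n^{-2})$.

*Proof.* The hypotheses give $v=O(\kappa/G)$ and $\kappa/G\to\infty$. The blanks and the blocks used before stage r contain $O(G/p)=o(n')$ samples. Every $g_s$ with 2≤s≤r lies between a fixed positive power of n and $3k^\eta$. Since ρ≥k, all bracketing steps are positive integers. No pool exceeds size (G+3)b, so there are enough blanks. They contain a positive with probability O(wG).

Assume that the blanks are negative and that the current spike is valid.

*a) Screening.* We have $2ph\le w(g+1)/2\le wG\le1/2$. By the Chernoff bound, a block W has at most $2p|W|$ positives, except with probability $\exp(-n^{\Omega(1)})$. A given negative then shares its random group with a positive with probability at most 2ph. It survives all Δ partitions with probability at most $(wG)^\Delta\le n^{-3}$. Positives always survive. So a screen fails with probability $O(n^{-2})$.

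Each fixed group contains exactly one positive with probability at least ph/2, independently of the others. The expected number of such groups is at least 4g′, so there are at least g′ of them except with probability $e^{-g'}$. A slow step then produces a valid spike.

*b) Accuracy of a fast step.* Condition on the earlier blocks and on the positions of the positives in W. The chosen loads are still independent and uniform. The errors $\hat Y_U-x(T\cup U)$ are therefore independent, and they lie in $[-a/2,a/2]$.

Each error has mean zero on every grid cell that lies wholly within the range of $x(T\cup U)$. At most two cells are cut by that range, so its mean is at most $a^2/(b-\rho)$ in absolute value. The total bias is thus at most ρ/256. By Hoeffding's inequality, the sum of the errors differs from its mean by more than ρ/8 with probability at most
$$2\exp\!\left(-\frac{2(\rho/8)^2}{g'a^2}\right)\le2e^{-L}.$$
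Also $g'|\tilde X-x(T)|\le\rho/16$. The three contributions total less than ρ/4, so the new spike is valid.

*c) Number of tests.* A block has $O(g'/(w(g+1)))$ groups. In a slow step $g'\le v(g+1)$, and there are Δ tests per group. In a fast step $g'\le(v(g+1))^{2/3}$, and there are $O(\Delta+\sqrt{g'L})$ tests per group. Bracketing T or T′ adds $O(G)=O(1/w)$ tests.

Each step therefore costs $O((\Delta+\sqrt L)v/w)$, and $v/w=O(n'/(\rho G))$. In stage r we have $h=\Theta(\rho G)$, so that stage costs $O(\Delta n'/(\rho G))$. ∎

For r=1, screen the population in groups of size at most ρ, without spikes or blanks. By part a), a constant number of partitions suffices, which gives O(n/ρ) tests.

For r≥2, apply Lemma 1 with n′=n, a large constant L, and $G=\min\{k^\eta,c/w\}$ for a small constant c. If $wk^\eta$ is a negative power of n, then $G=k^\eta$ and Δ=O(1). Otherwise G=c/w and Δ=O(log n), which gives O(k log n) tests. This proves the upper bound.

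### Lower bound

By averaging, we may consider a deterministic procedure. It uses at most m tests, places each sample in at most P pools, and outputs a list Λ with |Λ|≤2k. It succeeds if S⊆Λ.

Call a positive *invisible* if setting its load to zero changes no outcome of the run.

**Lemma 2.** (i) A success probability bounded away from zero requires $m\ge(1-o(1))k\log_2(n/k)$. (ii) The probability of succeeding while at least k/4 positives are invisible is o(1).

*Proof.* (i) With high probability |S|≥k′, for some integer k′=(1−o(1))k. There are at most $2^m$ possible lists, and a fixed list contains k′ positives with probability at most $2^{2k}p^{k'}$.

(ii) Let $x^{(i)}$ be x with its i-th entry set to zero. Then
$$\mathbb P(i\text{ is invisible and }i\in\Lambda(x))\le p\,\mathbb P(i\in\Lambda(x^{(i)}))\le\frac p{1-p}\,\mathbb P(i\in\Lambda(x)).$$
So Λ contains O(pk) invisible positives in expectation. Apply Markov's inequality. ∎

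*a) Exposed positives.* We define sets $\emptyset=E_0\subseteq E_1\subseteq\cdots\subseteq S$, and put $E_{-1}=\emptyset$. For a pool Q of stage s, let
$$d(Q)=|Q|-x(Q\cap E_{s-1}),\qquad q(Q)=|Q\cap S\setminus E_{s-1}|.$$
Call Q *critical* if $0<d(Q)\le b\,q(Q)$. Obtain $E_s$ from $E_{s-1}$ by adding all positives in the critical pools of stage s. Put
$$F_s=E_s\setminus E_{s-1},\qquad R_s=S\setminus E_s,\qquad A_s=\sum_{Q\text{ critical in stage }s}q(Q)^2,$$
with $A_0=0$. Note that $|F_s|\le A_s$.

A non-critical pool is positive if d(Q)≤0 and negative otherwise. Hence setting the load of one member of $R_s$ to zero changes no outcome in stages 1,…,s.

Let $\mathcal G_s$ be the σ-field generated by $E_1,\dots,E_s$ and the loads in $E_{s-1}$.

**Lemma 3.** The σ-field $\mathcal G_s$ determines the pools of stages 1,…,s, which of them are critical, and $A_1,\dots,A_s$. Given $\mathcal G_s$ and $R_s$, the loads in $F_s\cup R_s$ are independent and uniform on [ρ,b]. For every fixed set Q and every j≥1,
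$$\mathbb E\left[\binom{|Q\cap R_s|}{j}\,\middle|\,\mathcal G_s\right]\le\frac{(p|Q|)^j}{j!}.\tag{3}$$

*Proof.* A pool of stage t is critical exactly when $0<d(Q)\le b|Q\cap F_t|$. Given this, its outcome is determined by the loads in $E_t$. The first claim follows by induction on t.

Now fix feasible values of $E_1,\dots,E_s$ and of the loads in $E_{s-1}$. By the same induction, an input with $E_s\subseteq S$ and with those loads produces these values exactly when, for every t≤s:

- each pool recorded as critical in stage t contains no member of $S\setminus E_s$;
- each other pool of stage t with d(Q)>0 satisfies $b|Q\cap S\setminus E_{t-1}|<d(Q)$.

These conditions involve no further loads, and they are decreasing in $S\setminus E_s$. This proves the second claim. Harris's inequality gives $\mathbb P(J\subseteq R_s\mid\mathcal G_s)\le p^{|J|}$ for every set J, and summing over J gives (3). ∎

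*b) Precision of the new loads.* Given $\mathcal G_s$, assign the interval [ρ,b] to each $i\in F_s$. While the intervals fail to determine the outcome of some critical pool of stage s, take the first such pool. Among its members in $F_s$, take the first one with a longest interval, and reveal which half of that interval contains its load. This process stops almost surely, since exact ties in critical pools have probability zero.

Let $\mathcal H_s$ be $\mathcal G_s$ together with the final intervals. Write their lengths as $\delta_i(b-\rho)$. Then $\mathcal H_s$ determines the pools of stage s+1. Given $\mathcal H_s$, the loads in $F_s$ are independent and uniform on their intervals. They are also independent of $R_s$ and its loads, and (3) still holds.

For a pool Q of stage s+1, define
$$\sigma(Q)^2=\sum_{i\in Q\cap F_s}\delta_i^2,\qquad \pi(Q)=\frac1{\max\{1,\sigma(Q)\}}.$$
By Ball's theorem, there is a constant C=C(B) such that every interval J of length b satisfies
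$$\mathbb P(d(Q)\in J\mid\mathcal H_s)\le C\pi(Q).\tag{4}$$

**Lemma 4.** With the sum taken over the pools of stage s+1,
$$\mathbb E\Big[\sum_Q\pi(Q)\,|Q\cap F_s|\ \Big|\ \mathcal G_s\Big]\le7\,m^{1/3}(PA_s)^{2/3}.$$

*Proof.* Condition on $\mathcal G_s$ throughout, and assume $A_s>0$, since otherwise the sum is zero.

Let t≤1/2 be a power of two. If $\delta_i\le t$, then at some moment i was halved from relative length 2t within an undetermined critical pool Q′. All intervals in Q′ then had relative length at most 2t. Therefore
$$|x(Q'\cap F_s)-d(Q')|\le2t\,q(Q')(b-\rho).$$
The sum $x(Q'\cap F_s)$ has density at most 1/(b−ρ), so this event has probability at most 4t·q(Q′). The pool Q′ accounts for at most q(Q′) samples. Hence
$$\mathbb E\,\#\{i\in F_s:\delta_i\le t\}\le4tA_s.\tag{5}$$
Each $\delta_i$ is a power of two and $|F_s|\le A_s$, so (5) holds for all t>0. Summing (5) over the powers of two above t gives
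$$\mathbb E\sum_{i:\,\delta_i>t}\delta_i^{-2}\le8A_s/t.\tag{6}$$

For a pool Q of stage s+1, write $1=\delta_i\cdot\delta_i^{-1}$ and use the Cauchy–Schwarz inequality together with πσ≤1. This gives
$$\pi(Q)|Q\cap F_s|\le\#\{i\in Q\cap F_s:\delta_i\le t\}+\Big(\sum_{i\in Q\cap F_s,\ \delta_i>t}\delta_i^{-2}\Big)^{1/2}.$$
There are at most m pools, and each sample lies in at most P of them. By (5), (6) and concavity of the square root, the expected sum is at most
$$4PtA_s+(8mPA_s/t)^{1/2}.$$
Take $t=(m/(PA_s))^{1/3}$. ∎

*c) Growth from stage to stage.*

**Lemma 5.** For every ε′>0 there is c>0 with the following property. Put u=wm and $v=\max\{1,wP\}$. If P≥k and $uv^{\alpha}\le ck$, then an r-stage procedure succeeds with probability at most ε′+o(1).

*Proof.* Call $i\in R_{r-1}$ *pivotal* for a pool Q∋i of stage r if $x(Q)-x_i<|Q|\le x(Q)$. Such a pool is critical. For the last stage only, redefine $A_r$ as the number of pivotal pairs (i,Q). All but at most $|E_{r-1}|+A_r$ positives are then invisible.

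We claim that
$$\mathbb E[A_{s+1}\mid\mathcal G_s]\le C\left(u+v|E_{s-1}|+u^{1/3}(vA_s)^{2/3}\right).\tag{7}$$
The claim is unconditional for s=r−1. For 0≤s≤r−2, it is made on the event $w|E_s|\le1$.

Condition on $\mathcal H_s$ and fix a pool Q of stage s+1. Write q=q(Q), λ=p|Q| and $z=1+|Q\cap E_s|$. There are three cases.

*Case 1: |Q|>2bz.* Here d(Q)>|Q|/2, so Q can be critical only if $q\ge j:=\lceil|Q|/(2b)\rceil\ge2$. We have λ≤2Bwj and $q^2\,\mathbb I\{q\ge j\}\le j^2\binom qj$. By (3), the expected contribution of Q to $A_{s+1}$ is at most $j^2(2eBw)^j\le w$.

*Case 2: |Q|≤2bz and s≤r−2.* Here λ≤2Bwz≤4B. Given q, the pool is critical with probability at most Cπ(Q)q, by (4). Its expected contribution is therefore at most
$$C\pi(Q)\,\mathbb Eq^3\le C\pi(Q)(\lambda+3\lambda^2+\lambda^3)=O(\pi(Q)wz).$$

*Case 3: |Q|≤2bz and s=r−1.* Given $R_s$ and its loads, a specified sample is pivotal only if d(Q) lies in a specified interval of length at most b. By (3) and (4), the expected contribution is at most $C\pi(Q)\lambda=O(\pi(Q)wz)$.

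Summing over the pools gives
$$\mathbb E[A_{s+1}\mid\mathcal H_s]=O\Big(wm+wP|E_{s-1}|+w\sum_Q\pi(Q)|Q\cap F_s|\Big).$$
Lemma 4 now yields (7).

Put $K_s=uv^{\alpha_s}$ for s≥1, and $K_0=K_{-1}=0$. This sequence is non-decreasing, and (2) shows that
$$K_{s+1}\ge\max\{u,\ vK_{s-1},\ u^{1/3}(vK_s)^{2/3}\}.$$
Moreover $K_r\le ck$, and
$$wK_{r-2}\le wK_r/v\le ck/P\le c.\tag{8}$$

Apply Markov's inequality to (7) one stage at a time. This gives constants $C_1,\dots,C_r$, depending only on r, B and ε′, such that with probability at least 1−ε′ we have $A_s\le C_sK_s$ for all s≤r. The side condition of (7) holds along this induction: for s≤r−2, (8) gives $w|E_s|\le c\sum_jC_j\le1$ when c is small.

Choose c with $c\sum_jC_j\le1/4$. Then $|E_{r-1}|+A_r\le k/4$ on the event above. Since |S|≥k/2 with high probability, Lemma 2(ii) finishes the proof. ∎

To complete Theorem 1, note that Lemma 2(i) gives the term k log n. For the other term, let $m=cn/(\rho k^\eta)$ with c<1. If m<k, the first term already dominates. Otherwise take P=m. Then $u=v=ck^{1-\eta}$, so $uv^\alpha\le ck$ and Lemma 5 applies. ∎

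## Appendix B: Proof of Theorem 2

*a) Lower bound.* If $M=n/(\rho k^\eta)$, use Theorem 1. Otherwise apply Lemma 5 with $P=P_c$ and m=cM, for which $uv^\alpha=ck$. Lemma 2(i) supplies the term k log n.

*b) Upper bound.* If r=1 or $wP_c\le1$, then M=n/ρ. The one-stage scheme attains this and uses each sample O(1) times.

Otherwise, for a small constant c, put
$$u=\frac{wP_c}{\ln^2n},\qquad G=\min\{u^\alpha,\ k^\eta,\ c/w\},\qquad t=\left\lceil\frac k{uG}\right\rceil.$$
Split the population into t nearly equal parts. Run Algorithm 1 on all parts in parallel, with L=2 ln n.

The expected number κ of positives in a part lies between $\min\{k,uG\}/3$ and 2uG. Since $G\le u^\alpha$, we have $G\le(uG)^\eta$, and so $G\le3\kappa^\eta$. Lemma 1 therefore applies.

Each part uses $O(u\log n/w)\le P_c$ tests, so the usage constraint holds. The total failure probability is
$$O\big(t(n^{-2}+wG)\big)=O\big(n^{-1}+k\ln^2n/P_c+c\big),$$
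which is below ε for small c and large n. The total number of tests is
$$O\big(n\log n/(\rho G)\big)=O\big((M+k)(\log n)^{1+2\alpha}\big).\qquad∎$$

## Appendix C: Proof of Theorem 3

*a) Upper bound.* We combine spikes with binary splitting [12]. Put $g_*=\lfloor1/(w\sqrt{\ln n})\rfloor$ and reserve $\lceil(g_*+1)b\rceil$ blanks. They are all negative with probability 1−o(1).

Scan the other samples in order. After i positives have been found, let T consist of the first $g=\min\{i,g_*\}$ of them. Whenever T changes, find $\lfloor x(T)\rfloor$ by binary search on the pool size, using O(log n) tests. At size $\lfloor x(T)\rfloor+1$, the set T detects any positive among up to $h_i=\lfloor x(T)\rfloor+1-g$ further samples. For i=0, use unspiked pools and $h_0=\lfloor\rho\rfloor$.

Test the next $h_i$ samples. If the outcome is negative, move past them. Otherwise find the first positive among them by binary search and resume just after it. Since $h_i\le n/k$, this search takes at most $\log_2(n/k)+1$ tests.

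Extend the population to an infinite sequence, and let $\Gamma_0,\Gamma_1,\dots$ be the successive gaps between positives. They are independent geometric variables of mean 1/p, and they are independent of the loads. With high probability |S|=(1+o(1))k, and the number of tests is then at most
$$\sum_{i\le2k}\frac{\Gamma_i}{h_i}+(1+o(1))\,k\log_2\frac nk+O(g_*\log n).$$
The last term is $o(\ln k/w)$.

We always have $h_i\ge\rho\max\{1,\min(i,g_*)\}/2$. By the strong law of large numbers, with high probability $h_i\ge(1-o(1))i\mu$ uniformly for $\ln n\le i\le g_*$. Given such loads, the sum has mean at most
$$(1+o(1))\frac{\ln k}{p\mu}+O(k\sqrt{\ln n})$$
and variance $O(w^{-2}+k\ln n)$. By Chebyshev's inequality, the total is with high probability at most
$$(1+o(1))\left(k\log_2\frac nk+\frac{\ln k}{p\mu}\right).$$
Abort if this budget is exceeded. When β≠1−2θ, one of the two terms dominates the other.

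*b) Lower bound.* If β>1−2θ, use Lemma 2(i). Suppose then that β<1−2θ, so that wk→0.

Treat each test as a stage in the exposure process of Appendix A, and put $Y_t=b+x(E_t)$. Condition on $\mathcal G_t$ and the loads in $F_t$. This determines the next pool Q and d(Q). If d(Q)≤0, nothing is exposed. Otherwise put $j=\lceil d(Q)/b\rceil$. Then $|Q|\le jY_t$, and Q is critical exactly when q(Q)≥j.

By (3), the expected number of newly exposed positives is at most
$$j\,\mathbb E\binom{q(Q)}j\le j\,\frac{(jpY_t)^j}{j!}.$$
For j=1 this equals $pY_t$. For j≥2 it is at most $j(epY_t)^j$, which is at most $pY_t$ whenever $pY_t\le1/20$. By Lemma 3, each newly exposed load has conditional mean μ. So the conditional mean of $Y_{t+1}$ is at most $(1+p\mu)Y_t$ as long as $pY_t\le1/20$.

Stop the process when $Y_t$ first exceeds kρ/4. Before that time, $pY_t\le wk/4\to0$. Fix δ>0 and suppose $m\le(1-\delta)\ln k/(p\mu)$. Markov's inequality for the stopped process gives
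$$\mathbb P(Y_m>k\rho/4)\le\frac{4b\,e^{p\mu m}}{k\rho}\le4Bk^{-\delta}.$$
Thus with high probability $|E_m|\le k/4$, and at least k/4 positives are invisible. By Lemma 2(ii), the success probability tends to zero. ∎

## References

[1] J. Li, L. Chai and Y. Lai, "Sparse identification for automatic large-scale screening: A constraint-aware framework with ultra fast decoding algorithm," arXiv:2609.21321, 2026.

[2] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, 1943.

[3] V. Gandikota, E. Grigorescu, S. Jaggi and S. Zhou, "Nearly optimal sparse group testing," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[4] O. Gebhard, M. Hahn-Klimroth, O. Parczyk, M. Penschuck, M. Rolvien, J. Scarlett and N. Tan, "Near-optimal sparsity-constrained group testing: Improved bounds and algorithms," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[5] J. Li, L. Chai, X. Rao and H. Zhang, "Robust recovery of sparse support in constrained group testing," arXiv:2609.20452, 2026.

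[6] D. Gerbner, B. Keszegh, D. Pálvölgyi and G. Wiener, "Density-based group testing," arXiv:1204.1464, 2012.

[7] P. Damaschke, "The algorithmic complexity of chemical threshold testing," in *Proc. CIAC*, 1997.

[8] A. De Bonis, L. Gargano and U. Vaccaro, "Efficient algorithms for chemical threshold testing problems," *Theoret. Comput. Sci.*, vol. 259, 2001.

[9] P. Damaschke, "Threshold group testing," in *General Theory of Information Transfer and Combinatorics*, LNCS 4123, 2006.

[10] T.-K. Tran, D. McMorrow and J. Scarlett, "Group testing with selectable thresholds," arXiv:2607.14448, 2026.

[11] C. L. Chan, P. H. Che, S. Jaggi and V. Saligrama, "Non-adaptive probabilistic group testing with noisy measurements: Near-optimal bounds with efficient algorithms," in *Proc. Allerton Conf.*, 2011.

[12] F. K. Hwang, "A method for detecting all defective members in a population by group testing," *J. Amer. Statist. Assoc.*, vol. 67, 1972.

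[13] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[14] K. Ball, "Cube slicing in $\mathbb R^n$," *Proc. Amer. Math. Soc.*, vol. 97, 1986.
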